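# State Abstractions Cannot Be Learned Efficiently from Short Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong agent that holds a good state abstraction can solve each new task with an amount of experience that does not depend on the number $S$ of ground states. We ask whether it can acquire the abstraction from tasks of about that length, and show that in general this takes superpolynomially many tasks. We construct tabular task distributions that share an exact $Q^*$-preserving abstraction with $\mathrm{polylog}(S)$ abstract states. One task lasting $\tilde O(S)$ episodes reveals the abstraction. Yet an agent limited to $S^{1/r}$ episodes per task needs $S^{2^{\Omega(r)}}$ tasks before any episode earns more than one percent of the optimal return. When the per-task budget is any fixed polynomial in the size of the abstract problem, the number of tasks required can be doubly exponential in $(\log S)^{1/3}$. The bounds are information-theoretic and apply to every agent, whether or not it represents an abstraction.

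## 1. Introduction

State abstraction offers lifelong reinforcement learning (RL) a division of labor. The agent pays once, over many tasks, to learn which states are interchangeable. From then on, each task costs only as much as the abstract problem.

The second half of this plan is understood: given an abstraction that preserves $Q^*$, optimistic $Q$-learning solves a task at a cost independent of the number of ground states (Dong et al., 2019). Abel et al. (2018) address the first half. They compute abstractions that hold over a task distribution from a small sample of tasks, using an oracle that reports which states are equivalent in each sampled task. They leave open the case in which the agent must find this out by interaction.

An agent could imitate the oracle by solving its early tasks in the ground state space. But an abstraction is most needed when no task lasts long enough for that. The natural hope is that experience can be pooled, so that polynomially many short tasks do the work of a few long ones. We show that this hope fails, even when the abstraction is exact in every task:

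1. **Short tasks do not suffice.** No agent can guarantee a nontrivial return using $\mathrm{poly}(S)$ tasks of $S^{o(1)}$ episodes each. This holds even when $\mathrm{polylog}(S)$ episodes would solve any task if the abstraction were known.
2. **One long task does.** On the same distributions, a single task with $\mathrm{poly}(S)$ episodes identifies the abstraction.

Section 3.1 states the lower bound. Section 3.2 gives the long-task result and upper bounds of the same qualitative form as the lower bound. Section 4 describes the construction.

## 2. Background

A *task* is an episodic Markov Decision Process (MDP) with $S$ states, action set $\mathcal A$, start state $s_0$ and episodes of $H$ steps. Each state determines its time step, and the return of an episode lies in $[0,1]$. We write $V_M^*$ and $Q_M^*$ for the optimal value functions of task $M$.

**Definition 1** ($(N,T)$-Agent): *An $(N,T)$-agent interacts with at most $N$ tasks drawn independently from an unknown distribution $D$. It plays at most $T$ episodes in each task, and every episode begins at $s_0$. It may randomize, use unlimited memory and computation, and switch among tasks between episodes.*

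This is an episodic form of the protocol of Abel et al. (2018), made more generous by letting the agent return to old tasks.

### 2.1. State Abstraction

We use the $Q^*$-based abstraction types of Li et al. (2006) and Abel et al. (2016).

**Definition 2** (Shared Exact Abstraction): *A map $\phi$ on states has error $\xi$ in task $M$ if*

$$\phi(s)=\phi(s')\implies \max_a|Q_M^*(s,a)-Q_M^*(s',a)|\le \xi .$$

*It is a shared exact abstraction for $D$ if it has error $0$ in every task in the support of $D$.*

A shared exact abstraction comes from a transitive predicate, holds with probability one and loses no value. It is thus the most favorable case of the $Q^*$-based transitive PAC abstractions of Abel et al. (2018).

We use the following consequence of Theorem 1 of Dong et al. (2019). Our main theorem does not depend on it.

**Fact 2.1.** *Given an abstraction with $K$ abstract states and error $\xi$, the algorithm AQ-UCB has expected average return at least $V^*(s_0)-6\xi H-0.01$ over $T_0(K)=O(H^5K|\mathcal A|\log(HK|\mathcal A|))$ episodes.*

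Earlier positive results let the agent pay a ground-level price in some tasks. Walsh et al. (2006) and Abel et al. (2018) build abstractions from solved tasks, and Brunskill & Li (2013) explore their early tasks in the ground space. For shared linear representations, the per-task regret bound of Hu et al. (2021) becomes nontrivial only when the number of episodes exceeds the ambient dimension.

Supervised learning suggests that this price should be avoidable. For halfspaces over a shared linear representation, polynomially many tasks suffice once each task has enough data to fit its own classifier (Aliakbarpour et al., 2024).

The closest negative results concern different obstacles:

- Modi et al. (2020) show that selecting among many candidate abstractions in one MDP can be as costly as searching a tree. That cost is still polynomial in $S$.
- Agarwal et al. (2023) show that online access to source tasks may fail to identify a representation for a different target task. Here all tasks come from one distribution.
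- Latent MDPs have superpolynomial lower bounds (Kwon et al., 2021; Chen et al., 2024). There, each task lasts one episode and no abstraction is promised.

To our knowledge, no bound superpolynomial in $S$ was known for tasks long enough to be solved outright with the shared abstraction.

## 3. Theory

We state the lower bound first and then the upper bounds. Proofs are in the Appendix.

### 3.1. Short Tasks

**Theorem 3.1** (Short Tasks)**.** *There is an absolute constant $p_0$ with the following property. Let $n,m\ge1$ and $w\ge2$ be integers, and let $p\ge\max\{p_0,(w^nm)^{20}\}$ be prime. Put*

$$S=p^{16nw^2(m+1)},\qquad K=p^{n+4},\qquad T=p^m,\qquad N=S^{\,w^{n-1}/32}.$$

*There is a finite family of task distributions $\{D_f\}$ with $S$ states, two actions, episode length $H\le p$ and one common reward function, such that:*

*(a) Each $D_f$ has a shared exact abstraction $\phi_f$ with at most $K$ abstract states, and $V^*(s_0)=1$ in all of its tasks.*

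*(b) For every $(N,T)$-agent there is an $f$ such that, under $D_f$, with probability at least $1-1/N$ no episode has return above $0.01$.*

The agent may know the whole family. Only $f$ is hidden. Three choices of the parameters are of particular interest.

**Corollary 3.1.1** (Task Complexity)**.** *The conclusions of Theorem 3.1 hold for infinitely many $S$ in each of the following regimes.*

1. *For every fixed $n$:*
$$K,H\le(\log S)^{O(n)},\qquad T\ge S^{1/(128n)},\qquad N=S^{2^n/64}.$$
2. *For every fixed integer $a\ge1$:*
$$K,H\le(\log S)^{O_a(1)},\qquad T\ge(KH\log S)^a,\qquad N\ge\exp\big((\log S)^a\big).$$
3. *For every fixed integer $a\ge1$, with some $c_a>0$:*
$$K,H\le S^{o(1)},\qquad T\ge(KH\log S)^a,\qquad N\ge\exp\exp\big(c_a(\log S)^{1/3}\big).$$

In the first regime, an agent that knows $\phi_f$ needs only $\mathrm{polylog}(S)$ episodes per task. An agent that does not know it fails with a power of $S$. The exponent in the number of tasks grows exponentially as that power shrinks.

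The theorem also rules out learning a much larger, merely approximate abstraction.

**Corollary 3.1.2** (The Oracle Is Needed)**.** *Suppose $m\ge12$ in Theorem 3.1. No $(N-1,T)$-agent can, for every $f$, output an abstraction with at most $\sqrt T$ abstract states that has error at most $1/(12H)$ on a fresh task with probability at least $1/2$.*

The probability is over both training and the fresh task. So the predicate oracle in Theorem 3.4 of Abel et al. (2018) cannot be replaced by short interactions, even at the price of a polynomial dependence on $S$, if the result is to be a small abstraction valid on new tasks.

The results carry over to discounted tasks. Let the last step of an episode lead back to $s_0$, and take $\gamma=1-1/H$. Our tasks pay reward only at that last step, so a state at step $h$ has

$$Q^*_\gamma(s,a)=\gamma^{H-h}Q^*(s,a)+\gamma^{H-h+1}V^*_\gamma(s_0).$$

Since $\phi_f$ never merges different time steps, it remains exact.

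### 3.2. Long Tasks and Upper Bounds

The difficulty lies in how experience is divided among tasks.

**Proposition 3.2** (One Long Task)**.** *For the family of Theorem 3.1, one task with $O(H^5S\log S)$ episodes suffices to identify $f$, and hence $\phi_f$, with probability at least $0.98$.*

Short tasks do suffice when there are enough of them. The following bound uses standard arguments.

**Proposition 3.3** (Upper Bounds)**.** *Suppose $D$ has a shared exact abstraction with $K\ge2$ abstract states, and let $T_0=T_0(K)$. Using $T_0$ episodes in each of*

$$O\big(S\log K\cdot\min\{K^S,\ |\mathcal A|^{2HT_0}\}\big)$$

*tasks, an agent can find, with probability $0.99$, an abstraction with which AQ-UCB has expected average loss at most $0.03$ on a fresh task.*

Hence, when $K$, $H$ and $|\mathcal A|$ are polylogarithmic in $S$, quasi-polynomially many short tasks suffice. The second regime of Corollary 3.1.1 shows that they are also necessary. In general, the upper bound is doubly exponential in $\log S$, and the lower bound is doubly exponential in $(\log S)^{1/3}$.

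## 4. The Hard Domain

An episode is a long conversation in which the agent writes messages and nature replies with random values. The secret $f$ is a table of $k$ entries, and some messages include a guess at an entry. Three mechanisms work together.

- *Parity tests.* Each guess may flip a bit, which must return to zero after every $k$ guesses. The entries of $f$ always pass. This regularity is invisible until all $k$ correct entries are tried within one task. Without $f$, the agent can pass reliably only by adapting its guesses to nature's random choices.
- *Locks.* Every message is followed by its own combination lock, redrawn in each task. With $T$ episodes, an agent can learn at most $T$ locks at each point of the conversation.
- *Digests.* Each message must agree with a short digest of the previous one. For an agent confined to $T$ messages per point, a late message then determines the earlier ones. Such an agent has only about $\log T$ bits with which to adapt, too few for the parity tests.

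The main difficulty is that the digests must preserve every deviation while the correct messages stay few in number, so that the abstraction is small.

We borrow two tools for this. Nature acts as a verifier (Papadimitriou, 1985) who re-randomizes a polynomial one variable at a time and merges claims about it, as in algebraic interactive proofs (Lund et al., 1992; Goldwasser et al., 2015). We choose its evaluation points so that each digest contains a symbol of a multiplicity code. These codes give lossless expanders by a theorem of Kalev & Ta-Shma (2022), who build on Guruswami et al. (2009).

### 4.1. Parameters

Set

$$k=w^n,\qquad d=2m+2,\qquad \Delta=nwd,\qquad \varepsilon=4wd\Delta/\sqrt p,$$

$$\ell=\lceil 2k\Delta\log_2p\rceil,\qquad I=16\ell,\qquad \beta=\lceil4w\Delta\log_2p\rceil,\qquad \mu=\lceil3\log_2(4T)\rceil .$$

Then $S=p^{8w\Delta}$ and $N=p^{k\Delta/4}$. Let $W=\{0,\dots,w-1\}\subset\mathbb F_p$.

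An episode has $\ell$ *blocks*, and a block has $\mu$ *segments*. A segment has $k$ *rounds*, one for each $t\in W^n$ in a fixed order. A round has $n$ *stages*, one for each coordinate $j=1,\dots,n$. We number all stages $e=1,\dots,E$, where $E=\ell\mu kn$, and put $H=E(\beta+\ell+1)+2$.

Write $X=km\le p^{1/20}$. Since $nw\le k$, we have $\Delta\le4X$ and $\beta\le 2\ell$. It follows that $\ell=O(X^2\log p)$, $E=O(X^4\log^2p)$, $H=O(X^6\log^3p)$ and $\varepsilon=O(X^2/\sqrt p)$. For a large enough $p_0$, therefore,

$$H\le p,\qquad I\le p,\qquad E\varepsilon\le0.01. \tag{1}$$

### 4.2. Messages

Let $R=\mathbb F_p[x]$, and let $R_r$ be the set of its elements of degree less than $r$. For a *seed* $v\in\mathbb F_p$, put $\alpha_v=(x-v)^d\in R$.

A *message* is a pair $Z=(g,\hat g)$ of polynomials in a new variable $z$, each of degree less than $w$, with coefficients in $R_{2\Delta}$. There are $p^{4w\Delta}$ messages, and we encode them injectively by $\beta$-bit strings. The *digest* of $Z$ under seed $v$ is

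$$Z[v]=\big(g(\alpha_v),\hat g(\alpha_v)\big)\in R_{3\Delta}^2 .$$

A *context* is a vector $u\in\mathbb F_p^n$. For stage $e$, with grid point $t$ and coordinate $j$, define

$$B_e(u,Z)=\begin{cases}(0,0)&e=1,\\ \big(g(\alpha_{u_1}),\,g(\alpha_{u_1})\big)&e>1,\ j=1,\\ \big(g(\alpha_{u_j}),\,\hat g(t_j)\big)&j>1.\end{cases}$$

This is the value that must match the previous digest. When $j=1$, the message also carries the *label* $\hat g(t_1)\in R_{2\Delta}$, which is the agent's guess for the round.

A *secret* is a table $f=(f_t)_{t\in W^n}$ with entries in $R_\Delta$. Let $\tilde f\in R[z_1,\dots,z_n]$ be its Lagrange interpolant, of degree less than $w$ in each variable. Its coefficients lie in $R_\Delta$. The *honest message* $Z_e^f(u)$ is

$$g(z)=\tilde f(\alpha_{u_1},\dots,\alpha_{u_{j-1}},z,\alpha_{u_{j+1}},\dots,\alpha_{u_n}),$$

$$\hat g(z)=\tilde f(\alpha_{u_1},\dots,\alpha_{u_{j-1}},z,t_{j+1},\dots,t_n).$$

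Its coefficients have degree less than $\Delta+(n-1)(w-1)d\le2\Delta$, so it is a valid message. When $j=1$, its label is $f_t$.

Let $u'$ be $u$ with coordinate $j$ replaced by $v$. For all $e<E$, $u$ and $v$,

$$B_{e+1}\big(u',Z^f_{e+1}(u')\big)=Z^f_e(u)[v]. \tag{2}$$

Indeed, on both sides the first component is $\tilde f(\alpha_{u'_1},\dots,\alpha_{u'_n})$ and the second is $\tilde f(\alpha_{u'_1},\dots,\alpha_{u'_j},t_{j+1},\dots,t_n)$. For $j=n$ the two components coincide.

### 4.3. Tasks

A task is specified by two tables:

- a *flip vector* $c(t,\lambda)\in\mathbb F_2^I$ for each $t\in W^n$ and $\lambda\in R_{2\Delta}$;
- a *key* $\kappa(e,Z)\in\{0,1\}^\ell$ for each stage $e$ and message $Z$.

Under $D_f$, all entries are independent and uniform, conditioned on

$$\sum_{t\in W^n}c(t,f_t)=0. \tag{3}$$

The actions are $0$ and $1$. A state within a stage records the time step, a context $u$, an *index* $i\in\{1,\dots,I\}$ and a bit $b$, along with the phase-specific data below.

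An *idle* state records only the time step and a payoff. From it the agent advances to step $H$, whatever it does, and receives that payoff. There are no other rewards. To be *ejected* in stage $e$ is to move to the idle state with payoff

$$\theta_e=(E-e+1)\varepsilon\le0.01 .$$

From $s_0$, either action starts stage $1$ with $u=0$, $b=0$, stored digest $y=(0,0)$ and a uniform index $i$. Stage $e$, with grid point $t$ and coordinate $j$, has three phases.

**Writing ($\beta$ steps).** The state also holds the stored digest $y\in R_{3\Delta}^2$ and the bits written so far in this stage. Each action appends a bit. On the last bit, the following happen in order.

1. The agent is ejected unless the string encodes a message $Z$ with $B_e(u,Z)=y$.
2. If $j=1$ and $Z$ has label $\lambda$, then $b$ becomes $b+c(t,\lambda)_i$.
3. If $e$ is the last stage of a segment and $b\ne0$, the agent is ejected.

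**Lock ($\ell$ steps).** The state also holds $Z$. The agent must play the bits of $\kappa(e,Z)$ in order, and is ejected at its first error.

**Exit (one step).** The state still holds $Z$. Action $0$ ejects. Action $1$ acts as follows.

- If $e<E$, nature draws a uniform seed $v$, replaces $u_j$ by $v$, and starts stage $e+1$ with $y=Z[v]$. If a new segment begins, nature also draws a fresh uniform index.
- If $e=E$, the agent *finishes*. It moves to the idle state with payoff $1$ if $Z=Z_E^f(u)$ and $b=0$, and with payoff $0$ otherwise.

By (1), there are at most $4p^{\,n+2+6\Delta+4w\Delta}$ states within stages and at most $p^2$ others. The total is below $p^{8w\Delta}=S$. We pad to exactly $S$ with unreachable copies of one final idle state, which all abstractions below merge with the original.

## 5. Conclusion

A task distribution can have a small exact abstraction that is easy to use and easy to learn from one long task, yet out of reach of polynomially many short ones. A general guarantee for learning $Q^*$-preserving abstractions in lifelong RL must therefore assume more. It could assume that some tasks are long, that the agent has stronger access to them, or that they share further structure.

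Our construction is a worst case, and its constants are large. It leaves open whether a budget of $S^c$ episodes, for fixed $c>0$, always permits $S^{O_c(1)}$ tasks. Corollary 3.1.1 shows that the exponent would have to be $2^{\Omega(1/c)}$. It also leaves open whether access to a simulator removes the obstacle in general.

## Appendix

### A.1. Digests Can Be Decoded

The first lemma is the differential-equation argument of Kalev & Ta-Shma (2022), in the form we need. The second turns it into a decoder. For this use of lossless expansion, see Bauwens & Zimand (2023).

**Lemma A.1.** *Let $G\subseteq R_{2\Delta}$ with $1\le|G|\le T$. There is an $a\in G$ such that, for all but at most $2d\Delta\sqrt p$ seeds $v$, no other element of $G$ is congruent to $a$ modulo $\alpha_v$.*

*Proof.* By (1), $2d\Delta\sqrt p<p$. For $P\in\mathbb F_p[Y_0,\dots,Y_{d-1}]$ and $a\in R_{2\Delta}$, write $P\langle a\rangle=P(a,a',\dots,a^{(d-1)})\in R$, where derivatives are formal derivatives in $x$.

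The polynomials $P$ of degree at most $\lfloor\sqrt p\rfloor$ in each variable form a space of dimension greater than $p^{d/2}=pT$. For these, $P\langle a\rangle$ has degree at most $2d\Delta\sqrt p<p$. So the equation $P\langle a\rangle=0$ imposes at most $p$ linear conditions. Hence some nonzero $P$ of total degree at most $d\sqrt p$ satisfies $P\langle a\rangle=0$ for all $a\in G$.

Among all nonzero polynomials that vanish on $G$ in this sense, take $P$ of least total degree. It is not constant. Let $Y_q$ be the variable of largest index that appears in it. Because $\deg P<p$, the partial derivative $\partial_qP$ is nonzero. By minimality, $(\partial_qP)\langle a\rangle\ne0$ for some $a\in G$. This polynomial in $x$ has at most $2d\Delta\sqrt p$ roots. Let $v$ be a seed that is not a root.

Suppose $a+\delta\in G$, where $\delta\neq0$ is divisible by $\alpha_v$. Let $r$ be the order of vanishing of $\delta$ at $v$, so that $q<d\le r<2\Delta<p$. For each $s\le q$, the derivative $\delta^{(s)}$ vanishes to order exactly $r-s$. Expanding $P$ gives

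$$0=P\langle a+\delta\rangle-P\langle a\rangle=\sum_{s\le q}(\partial_sP)\langle a\rangle\,\delta^{(s)}+\rho,$$

where each term of $\rho$ contains at least two factors from $\delta,\dots,\delta^{(q)}$.

The term $s=q$ vanishes at $v$ to order exactly $r-q\ge1$. The terms $s<q$ vanish to higher order, and $\rho$ vanishes to order at least $2(r-q)>r-q$. The right side is therefore nonzero, a contradiction. □

**Lemma A.2** (Decoding)**.**

*(i) Two distinct messages have the same digest for at most $\varepsilon p$ seeds.*

*(ii) For every set $\Lambda$ of at most $T$ messages, there is a function $\mathrm{Dec}_\Lambda$ such that every $Z\in\Lambda$ satisfies*

$$\Pr_v\big\{\mathrm{Dec}_\Lambda(v,Z[v])\ne Z\big\}\le\varepsilon .$$

*Proof.* (i) Take a component in which the messages differ, and consider the lowest nonzero coefficient of the difference as a polynomial in $z$. If the digests agree at $v$, then $\alpha_v$ divides this coefficient. A nonzero element of $R_{2\Delta}$ has fewer than $2\Delta\le\varepsilon p$ roots.

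(ii) Fix one of the $2w$ coefficient positions, and let $G$ be the set of values that messages in $\Lambda$ take there. Place the element given by Lemma A.1 last, remove it, and repeat. In the resulting order, each element is congruent to an earlier one for at most $2d\Delta\sqrt p$ seeds. Decode a residue modulo $\alpha_v$ to the first element of $G$ that has this residue.

Given $g(\alpha_v)=g_0+g_1\alpha_v+\cdots$, decode $g_0$ from its residue, subtract it, divide by $\alpha_v$, and continue. Do the same for $\hat g$. Output an arbitrary message if a step is impossible. This recovers $Z$ unless one of its coefficients is congruent to an earlier element in the order for its position. That happens for at most $2w\cdot2d\Delta\sqrt p=\varepsilon p$ seeds. □

### A.2. The Abstraction

**Proof of Theorem 3.1(a).** Fix $f$. Give each state of stage $e$ a *tag* as follows.

- A writing state has tag $p$ if $y=B_e(u,Z_e^f(u))$ and the written bits are a prefix of the encoding of $Z_e^f(u)$. Otherwise it has tag $0$.
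- A lock or exit state has as its tag the number of seeds $v$ with $Z[v]=Z_e^f(u)[v]$.

Call a state *honest* if its tag is $p$. By Lemma A.2(i), a lock or exit state is honest exactly when $Z=Z_e^f(u)$, and otherwise its tag is at most $\varepsilon p$.

Let $\phi_f$ map a state within a stage to the tuple (time step, $u$, $i$, $b$, tag), and let it keep $s_0$ and the idle states separate. This map does not depend on the task. It takes at most $2(p+1)p^{n+2}+p^2\le K$ values. Each honest state is alone in its class.

Now fix a task satisfying (3). In a state with index $i$, call the bit $b$ *correct* if it equals $\sum_t c(t,f_t)_i$, where the sum is over the rounds of the current segment whose label has already been processed. By (3), the correct bit is $0$ both at the start of a segment and after its last label. Call a state *on track* if it is honest and its bit is correct. We claim that in stage $e$,

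$$V^*(s)=\begin{cases}1&\text{if $s$ is on track,}\\ \theta_e&\text{otherwise.}\end{cases} \tag{4}$$

We argue by backward induction on the time step.

*Exit states.* Here $Q^*(s,0)=\theta_e$. If $e=E$, then $Q^*(s,1)$ is $1$ on track and $0$ otherwise. Suppose $e<E$. By (2), action $1$ leads to an honest state for exactly the seeds counted by the tag. The bit is correct after this step exactly when it was correct before, including at a segment boundary. So

$$Q^*(s,1)=\theta_{e+1}+\mathbf 1\{b\text{ is correct}\}\cdot\frac{\text{tag}}{p}\cdot(1-\theta_{e+1}). \tag{5}$$

This equals $1$ on track, and is at most $\theta_{e+1}+\varepsilon=\theta_e$ otherwise. This proves (4) for exit states.

*Writing and lock states.* Each action either ejects the agent or moves it deterministically within the stage. From an on-track state, playing the next bit of the honest message or of its key stays on track. Here we use that the honest label is $f_t$, and that a correct bit passes the parity test.

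From an off-track state, no action reaches an on-track state, for the following reasons:

- A wrong stored digest makes the honest message fail the check.
- A wrong prefix cannot be completed to the honest message.
- An honest message keeps an incorrect bit incorrect.
- A lock step changes neither $Z$ nor $b$.

Both actions at such a state therefore have value $\theta_e$. This completes the proof of (4).

It remains to compare dishonest states in the same class of $\phi_f$. At writing and lock states, both action values are $\theta_e$. At exit states with $e=E$, they are $\theta_E$ and $0$. At other exit states, they are $\theta_e$ and the value (5), which in a fixed task depends only on $e$, $i$, $b$ and the tag. So $\phi_f$ has error $0$. Finally, every successor of $s_0$ is on track, so $V^*(s_0)=1$. □

### A.3. The Lower Bound

Call $c$ *balanced* if, for every choice of labels $(\lambda_t)_{t\in W^n}$, at most $3I/4$ coordinates of $\sum_tc(t,\lambda_t)$ are zero.

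**Lemma A.3** (Few Messages)**.** *Fix a balanced $c$, any keys, and sets $\Lambda_1,\dots,\Lambda_E$ of at most $T$ messages each. Under any history-dependent policy, the probability that an episode enters the lock of every stage $e$ with a message $Z_e\in\Lambda_e$ is at most $2^{-\ell}$.*

*Proof.* We may assume the policy is deterministic. Draw in advance the seed $v_e$ of every stage and the index of every segment. The context $u^{(e)}$ of stage $e$ is a function of the earlier seeds alone.

Fix a block, and condition on the seeds and indices of all earlier blocks. Let $A$ be the event that the episode enters the lock of each stage $e$ of this block with $Z_e\in\Lambda_e$. The conditioning determines the corresponding events for earlier blocks. Since there are $\ell$ blocks, it suffices to show $\Pr\{A\}\le1/2$.

Let $F$ be the event that, for some stage $e$ of the block, the agent writes a message $Z_e\in\Lambda_e$ with $\mathrm{Dec}_{\Lambda_e}(v_e,Z_e[v_e])\ne Z_e$. The seed $v_e$ is independent of $Z_e$. So Lemma A.2(ii) gives $\Pr\{F\}\le E\varepsilon\le0.01$.

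On $A\setminus F$, consecutive messages of the block pass the digest check and are decoded correctly. Therefore

$$Z_e=\mathrm{Dec}_{\Lambda_e}\Big(v_e,\ B_{e+1}\big(u^{(e+1)},Z_{e+1}\big)\Big). \tag{6}$$

Let $e^*$ be the last stage of the block. Starting from each element of $\Lambda_{e^*}$, run (6) backward through the block. This yields at most $T$ candidate message sequences, and on $A\setminus F$ the actual sequence is one of them. The candidates depend on the seeds, but *not on the indices of this block*.

Condition on the seeds and fix one candidate. It fixes the labels $(\lambda_t)$ of each of the $\mu$ segments. Every segment that is reached starts with $b=0$. The candidate thus passes a segment's parity test only if the index of that segment is a zero coordinate of $\sum_tc(t,\lambda_t)$. The indices are independent and uniform, and $c$ is balanced, so the candidate passes all $\mu$ tests with probability at most $(3/4)^\mu\le1/(4T)$.

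A union bound over the candidates gives $\Pr\{A\}\le0.01+1/4\le1/2$. □

Define the *null distribution* $D_{\mathrm{null}}$ by drawing $c$ and $\kappa$ uniformly, without condition (3), and giving payoff $0$ to every episode that finishes. It does not depend on $f$.

**Lemma A.4.** *Under $D_{\mathrm{null}}$, an $(N,T)$-agent finishes some episode with probability at most $3N^{-6}$.*

*Proof.* For fixed labels, $\sum_tc(t,\lambda_t)$ is uniform in $\mathbb F_2^I$. By Hoeffding's inequality, it has more than $3I/4$ zeros with probability at most $e^{-I/8}=e^{-2\ell}$. There are $p^{2k\Delta}\le2^\ell$ choices of labels. So a given task is unbalanced with probability at most $2^{-\ell}$.

Consider one episode of one task. Let $\Lambda_e$ be the set of messages with which earlier episodes of this task entered the lock of stage $e$. Then $|\Lambda_e|\le T$. The episode can finish in only two ways.

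1. All of its messages lie in the sets $\Lambda_e$. Condition on the task and on all earlier interaction. If the task is balanced, Lemma A.3 bounds the probability by $2^{-\ell}$.
2. It opens the first lock that it enters with a message outside $\Lambda_e$. That key has influenced no earlier transition, so it is uniform given the agent's history. The probability is at most $2^{-\ell}$.

Summing over tasks and episodes gives $N(1+2T)2^{-\ell}$. Since $T\le N$ and $2^\ell\ge N^8$, this is at most $3N^{-6}$. □

**Proof of Theorem 3.1(b).** Say that an action *consults* $c(t,\lambda)$ if it triggers the bit update with grid point $t$ and label $\lambda$. Whether it does so can be read from the state and the action. Let $U_f$ be the event that the agent either takes a finishing action, or consults all $k$ entries $c(t,f_t)$ within a single task. A return above $0.01$ requires finishing, and hence requires $U_f$.

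We first show that

$$\Pr_{D_f}\{U_f\}=\Pr_{D_{\mathrm{null}}}\{U_f\}. \tag{7}$$

Consider a history whose last element is the action that first causes $U_f$. Its probability is a product of three kinds of factor:

- the agent's action probabilities;
- the probabilities of nature's seeds and indices;
- for each task, the probability that the table entries used so far agree with the observed transitions.

The first two kinds are the same under both distributions. The transitions in the history include no finishing step, and in each task they use at most $k-1$ of the entries $c(t,f_t)$. Under (3), any $k-1$ of these entries, together with all the entries not appearing in (3), are independent and uniform. So the third kind of factor is also the same. Summing over such histories proves (7).

Now draw $f$ uniformly, independently of an interaction with $D_{\mathrm{null}}$. For each task and each $t$, the agent consults at most $TE\le p^{m+1}\le p^{\Delta/4}$ labels. The entries $f_t$ are independent and uniform on $p^\Delta$ values. So a given task has all $k$ of them consulted with probability at most $p^{-3k\Delta/4}=N^{-3}$. Together with (7) and Lemma A.4, this gives

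$$\mathbb E_f\Pr_{D_f}\{U_f\}\le N\cdot N^{-3}+3N^{-6}\le1/N .$$

Some $f$ therefore satisfies $\Pr_{D_f}\{U_f\}\le 1/N$. □

### A.4. Remaining Proofs

**Proof of Corollary 3.1.1.** Take the smallest admissible prime. By Bertrand's postulate, $p\le2(w^nm)^{20}$ once $w^nm$ is large. Also $\log_2S\le2\beta\le H\le p$, so $KH\log S\le p^{n+6}$.

1. Fix $n$, take $w=2$, and let $m\to\infty$. Then $N=S^{2^n/64}$ and $\log S/\log T=64n(m+1)/m\le128n$. Since $m\le\log S$, we eventually have $p\le(\log S)^{21}$. This gives the bounds on $K$ and $H$.
2. Take $n=2a$ and $m=a(n+6)$, and let $w\to\infty$. Then $T\ge(KH\log S)^a$ and $K,H\le w^{O_a(1)}$. Moreover, $\log S=\Theta_a(w^2\log w)$ and $\log N=\Theta_a(w^{2a+1}\log w)$, which eventually exceeds $(\log S)^a$.
3. Take $w=2$ and $m=a(n+6)$, and let $n\to\infty$. Again $T\ge(KH\log S)^a$. Here $\log p=\Theta_a(n)$, $\log K=\Theta_a(n^2)$ and $\log S=\Theta_a(n^3)$, while $\log N\ge2^n$ for large $n$. □

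**Proof of Corollary 3.1.2.** Suppose such an agent exists. Let it run AQ-UCB with its output on one more task. For $m\ge12$ and large $p_0$, we have $T_0(\sqrt T)=O(p^5\sqrt T\,m\log p)\le T$, so the result is an $(N,T)$-agent.

By Fact 2.1, its expected average return on the last task is at least $\frac12(1-\frac12-0.01)>0.2$ for every $f$. By Theorem 3.1(b), this quantity is at most $0.01+1/N$ for some $f$, a contradiction. □

**Proof of Proposition 3.2.** Run AQ-UCB with the identity abstraction for $T_0(S)$ episodes, and select one episode uniformly. By Fact 2.1, its expected return is at least $0.99$.

By (4), once an episode is ejected or goes off track, its conditional expected return is at most $0.01$. So the selected episode stays on track through all stages with probability at least $0.98$. In that case, the labels of its first segment are exactly the entries of $f$. □

**Proof of Proposition 3.3.** For each of the $K^S$ maps $\phi$ from states to $\{1,\dots,K\}$, let $J(\phi)$ be the expected average return of $T_0$ episodes of AQ-UCB, run with $\phi$ and error parameter $0$ on a task from $D$. By Fact 2.1, $\max_\phi J(\phi)\ge\mathbb E_{M\sim D}V_M^*(s_0)-0.01$. It therefore suffices to estimate every $J(\phi)$ to within $0.01$ and return the maximizer.

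One method runs each candidate on its own $O(S\log K)$ tasks. Hoeffding's inequality and a union bound give the required accuracy with probability $0.99$.

A second method plays uniformly random actions in every task. For each $\phi$, it weights the task's average return by the likelihood ratio of the observed actions under AQ-UCB with $\phi$. The result is an unbiased estimate of $J(\phi)$ that lies in $[0,|\mathcal A|^{HT_0}]$. The same two inequalities show that $O(|\mathcal A|^{2HT_0}S\log K)$ tasks suffice. □
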